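# Monotonic embedding of finite and infinite data sets: a squared-logarithm threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite metric space becomes Euclidean after a strictly increasing transform of its distances. We determine how far finiteness can be relaxed in terms of covering numbers. If a metric space can be covered by $c\ln^2(1/r)$ sets of diameter $r$ for all small $r$, where $c$ is a small absolute constant, then a concave, strictly increasing transform makes it isometric to a subset of Hilbert space. With a larger constant this is false. If the transform must be fixed before the space is known, the threshold has order $\ln(1/r)$. For $n$ points, the same construction gives an explicit transform whose local exponent exceeds an absolute constant outside $O(n)$ octaves of distance, whereas a power transform may need an exponent of order $1/n$ at every scale.

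**Keywords:** Monotonic embedding; Metric transform; Covering numbers; Negative type; Radial kernels

## 1. Introduction

A monotonic embedding represents data by points whose Euclidean distances are a strictly increasing function of the given dissimilarities. It therefore preserves every comparison between two dissimilarities. Courrieu (2002, Theorem 3) proved that each finite data set has such an embedding. His transforms, which include the powers $\mu^p$ with small $p$, push all nonzero dissimilarities towards a common value, until the data form a nearly regular simplex. He noted two limitations: the result does not embed an infinite set as a whole, and the structure of the data fades as the transform flattens. This paper addresses both.

The closest earlier work concerns powers of finite metrics. Blumenthal (1936) treated four points. Deza and Maehara (1990) proved that $d^p$ is Euclidean for every $n$-point metric $d$ when $0<p\le 0.72/n$, and conjectured the exact bound. Li and Weston (2010) and Faver et al. (2014) studied when the resulting simplex is nondegenerate. Complete bipartite graphs show that the order $1/n$ cannot be improved (Deza & Maehara, 1990; Sánchez, 2012). Thus no sharpening of this bound can remove either limitation.

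Some infinite spaces with special structure, such as ultrametric spaces, embed without any transform (see Faver et al., 2014). In general the target has to be a Hilbert space, since snowflakes of infinite spaces never embed isometrically in finite dimension (Le Donne, Rajala, & Walsberg, 2018). The embeddings of Assouad (1983) cover all doubling spaces, but they have distortion and need not preserve comparisons. We know of no earlier theorem giving an exact monotonic embedding of an infinite metric space from its size alone.

Let $N(S,r)$ be the least number of sets of diameter at most $r$ that cover $S$, and put

$$\kappa(S)=\limsup_{r\to0}\frac{N(S,r)}{\ln^2(1/r)}.$$

Our main result, Theorem 2, is that every metric space with $\kappa(S)<1/40000$ embeds monotonically in a Hilbert space, while some compact space with $\kappa(S)<9$ does not. Theorem 3 gives the corresponding threshold for transforms fixed in advance.

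Theorem 4 concerns $n$ points. If the largest distance is $e^L$ times the smallest, our transform retains a logarithmic range of order at least $L^2/(L+n)$, which is optimal. Power transforms can guarantee only the order $L/n$. The positive results all come from one recursion, which runs from small scales to large ones and assigns less weight to the scales at which the data are crowded.

## 2. Conventions and background

### 2.1. Notations

We write $u_+=\max(u,0)$, and $B(x,t)$ is the closed ball of center $x$ and radius $t$. For a kernel $H$ and functions $u,v,c$ on a finite set,

$$H(u,v)=\sum_{x,y}H(x,y)u(x)v(y),\qquad c(T)=\sum_{x\in T}c(x).$$

### 2.2. Usual definitions

A *transform* is a continuous, strictly increasing function $g$ on $[0,\infty)$ with $g(0)=0$. It is *Hilbertian* for a metric space $(S,d)$ if $(S,g\circ d)$ is isometric to a subset of a real Hilbert space. If such a $g$ exists, $S$ is *monotonically embeddable*. For $n$ points, the Hilbert space can be taken to be $\mathbb R^{n-1}$.

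We work with metrics throughout. A dissimilarity on a finite set becomes a metric when raised to a small power (Courrieu, 2002, Lemma 2), so finite non-metric data are included after this preliminary step.

The *local exponent* of a differentiable transform is $p_g(r)=rg'(r)/g(r)$. It is identically $p$ for $g(r)=r^p$.

The quantity $\kappa(S)$ does not change when $d$ is multiplied by a constant. It vanishes for finite sets, and a space with $\kappa(S)<\infty$ is totally bounded.

### 2.3. Useful theorem

**Theorem 1** (Schoenberg, 1937, 1938). *Let $F$ be a symmetric kernel on a set $S$, zero on the diagonal and positive elsewhere.*

(i) *$(S,\sqrt F)$ is isometric to a subset of a Hilbert space if and only if $F(v,v)\le0$ for every finitely supported $v$ with $\sum_xv(x)=0$.*

(ii) *In that case, for $0<p<1$, the space $(S,F^{p/2})$ is isometric to an affinely independent subset of a Hilbert space.*

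## 3. Obstructions to monotonic embeddability

We start from the bipartite example of Deza and Maehara and replace each vertex by a cluster. Let $m\ge2$, and let $Y$ be a metric space of diameter at most $t$. The space $\Gamma(m,t,Y)$ consists of $m$ positive and $m$ negative copies of $Y$. Points in different copies are at distance $2t$ if the signs agree, and at distance $t$ otherwise. This is a metric. We write $\Gamma(m,t)$ when $Y$ is a single point.

**Lemma 1.** *Suppose that $\sqrt{F\circ d}$ is the distance of a subset of Hilbert space, where $d$ is the metric of $\Gamma(m,t,Y)$. Let $e$ be the mean of $F\circ d$ over $Y'\times Y'$, where $Y'\subset Y$ is finite and nonempty. Then*

$$(m-1)\big(F(2t)-F(t)\big)\le F(t)-e.$$

*In particular, every Hilbertian transform for $\Gamma(m,t)$ satisfies*

$$\ln\frac{g(2t)}{g(t)}\le\frac12\ln\frac m{m-1}\le\frac1m. \tag{1}$$

**Proof.** Give each point in each copy of $Y'$ the coefficient $\pm1/|Y'|$, according to the sign of the copy. Theorem 1 gives $2me+2m(m-1)F(2t)-2m^2F(t)\le0$. For (1), take $F=g^2$ and $e=0$. □

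Let $X_k$ be metric spaces indexed by some positive integers $k$, with $\operatorname{diam}X_k\le2^{1-k}$. Their *stack* is their disjoint union, with distance $2^{-k}$ between points of $X_k$ and $X_l$ whenever $k<l$. This is a metric: a triangle that meets several of the spaces, with least index $k$, has two sides equal to $2^{-k}$ and a third side at most $2^{1-k}$.

**Lemma 2.** *There are metric spaces $X_1,X_2,\dots$, with $\operatorname{diam}X_k=2^{1-k}$, such that:*

(i) *$N(X_k,2^{-R})\le8R$ for all integers $k,R\ge1$;*

(ii) *the completion $X$ of their stack is compact, and $\kappa(X)<9$;*

(iii) *no strictly increasing function $g$, continuous or not, makes every $(X_k,g\circ d)$ isometric to a subset of Hilbert space.*

**Proof.** Let $Y_k$ be the set of infinite binary sequences, where two sequences whose longest common prefix has length $j\ge0$ are at distance $2^{-k2^j}$. This is an ultrametric space of diameter $2^{-k}$. Put $X_k=\Gamma(k+1,2^{-k},Y_k)$.

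*Step 1.* If $R<k$, then $N(X_k,2^{-R})=1$. If $R\ge k$, the least $j\ge 0$ with $k2^j\ge R$ satisfies $2^j\le2R/k$. Splitting each copy of $Y_k$ according to the first $j$ digits gives

$$N(X_k,2^{-R})\le4R(1+1/k),$$

which proves (i). The part of the stack with indices above $R$ has diameter at most $2^{-R}$. Hence $N(X,2^{-R})\le4R^2+O(R\ln R)$. It follows that $X$ is compact and $\kappa(X)\le4/\ln^22<9$.

*Step 2.* Suppose that $g$ contradicts (iii). Put $F_k=g(2^{-k})^2$ and $\delta_k=F_{k-1}-F_k$. The numbers $\delta_k$, $k\ge1$, are positive and summable. Apply Lemma 1 to $X_k$, taking for $Y'$ the sequences that vanish after the $J$th digit. Then $e=\sum_{j<J}2^{-j-1}F_{k2^j}$. Letting $J\to\infty$, we get

$$k\delta_k\le\sum_{j\ge0}2^{-j-1}(F_k-F_{k2^j})=\sum_{i>k}\delta_i\sum_{j:\,k2^j\ge i}2^{-j-1}\le k\sum_{i>k}\frac{\delta_i}i.$$

Divide by $k$ and sum over $k\ge1$. This gives $\sum_k\delta_k\le\sum_i(1-1/i)\delta_i$, a contradiction. □

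## 4. Positive semidefinite sums over scales

In this section $S$ has $n$ points, $2\le n<\infty$. Choose $t_0>0$ no larger than the least nonzero distance, and put

$$t_k=10^kt_0,\qquad h_k(x,y)=\big(1-d(x,y)/t_k\big)_+,\qquad H_k(x,y)=h_k(x,y)^2.$$

The kernel $H_0$ is the identity matrix, but the other $H_k$ may have negative eigenvalues. We look for coefficients that make their sum positive semidefinite.

**Definition 1.** A finite or infinite sequence of positive numbers $a_0,a_1,\dots$ determines *weights* $c_k$ on $S$ by $c_1(x)=1/a_0$ and, for $k\ge1$,

$$s_k(x)=a_k\sum_yH_k(x,y)c_k(y),\qquad c_{k+1}(x)=\frac{c_k(x)}{1+s_k(x)/3}. \tag{2}$$

Let $M_k=\max_xc_k(B(x,t_k))$, and let $B_k$ be a ball attaining this maximum. The sequence is *admissible* if $a_kM_k\le1/3$ for every $k\ge1$. It is *greedy* if it is infinite and equality always holds.

Since $M_k$ depends only on $a_0,\dots,a_{k-1}$, each $a_0$ starts a unique greedy sequence. For every admissible sequence,

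$$s_k\le\tfrac13,\qquad\tfrac9{10}c_k\le c_{k+1}\le c_k. \tag{3}$$

The next proof lets a test vector diffuse at successive scales. The energy dissipated at each scale pays for the negative part of the corresponding kernel. We use two standard devices, the Dirichlet form identity (4) and the Schur test in Step 2.

**Lemma 3.** *If $a_0,\dots,a_K$ is admissible, then $\sum_{k=0}^Ka_kH_k$ is positive semidefinite.*

**Proof.** Fix $v\in\mathbb R^S$, and write $\|u\|_{(k)}^2=\sum_xu(x)^2/c_k(x)$.

*Step 1.* Starting from $v_1=v$, define for $1\le k\le K$

$$f_k=v_k/c_k,\qquad\gamma_k(x,y)=a_kH_k(x,y)c_k(x)c_k(y),\qquad w_k(x,y)=\gamma_k(x,y)\big(f_k(x)-f_k(y)\big),$$

$$z_k(x)=\sum_yw_k(x,y),\qquad W_k(x)=\sum_y|w_k(x,y)|,\qquad v_{k+1}=v_k-z_k.$$

Also put

$$G_k=\sum_x\frac{s_k(x)v_k(x)^2}{c_k(x)},\qquad D_k=\frac12\sum_{x,y}\gamma_k(x,y)\big(f_k(x)-f_k(y)\big)^2.$$

The kernel $\gamma_k$ is symmetric and has row sums $c_ks_k$. Therefore

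$$a_kH_k(v_k,v_k)=G_k-D_k,\qquad\sum_xf_k(x)z_k(x)=D_k. \tag{4}$$

By Cauchy–Schwarz, $W_k(x)^2\le c_k(x)s_k(x)\sum_y\gamma_k(x,y)(f_k(x)-f_k(y))^2$. With (3), this gives

$$\|z_k\|_{(k)}^2\le\|W_k\|_{(k)}^2\le\tfrac23D_k. \tag{5}$$

From (2)–(5) and $(v_k-z_k)^2\le2v_k^2+2z_k^2$, we obtain

$$\begin{aligned}\|v_{k+1}\|_{(k+1)}^2&=\|v_k-z_k\|_{(k)}^2+\frac13\sum_x\frac{s_k(x)(v_k(x)-z_k(x))^2}{c_k(x)}\\&\le\|v_k\|_{(k)}^2-2D_k+\tfrac23D_k+\tfrac23G_k+\tfrac4{27}D_k.\end{aligned}$$

Summing over $k$ yields

$$a_0H_0(v,v)=\|v_1\|_{(1)}^2\ge\sum_{k=1}^K\left(\tfrac{32}{27}D_k-\tfrac23G_k\right). \tag{6}$$

*Step 2.* We compare $H_k(v,v)$ with $H_k(v_k,v_k)$. Let $1\le j<k$. If $w_j(y,y')\ne0$, then $d(y,y')<t_j$, and the triangle inequality gives

$$|H_k(x,y)-H_k(x,y')|\le10^{j-k}\big(h_k(x,y)+h_k(x,y')\big).$$

Since $w_j$ is antisymmetric, every $u\in\mathbb R^S$ satisfies

$$|H_k(u,z_j)|=\frac12\Big|\sum_{x,y,y'}u(x)w_j(y,y')\big(H_k(x,y)-H_k(x,y')\big)\Big|\le10^{j-k}h_k(|u|,W_j).$$

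By symmetry, $|H_k(z_i,z_j)|\le10^{\min(i,j)-k}h_k(W_i,W_j)$ for $i,j<k$. Put

$$Z_k=v-v_k=\sum_{j=1}^{k-1}z_j,\qquad U_k=\sum_{j=1}^{k-1}10^{(j-k)/2}W_j.$$

The preceding bounds imply

$$|H_k(v_k,Z_k)|\le10^{-1/2}h_k(|v_k|,U_k),\qquad|H_k(Z_k,Z_k)|\le h_k(U_k,U_k).$$

Admissibility gives

$$Q_k:=a_k\sum_{x,y:\,d(x,y)\le t_k}U_k(y)^2\,\frac{c_k(x)}{c_k(y)}\le\tfrac13\|U_k\|_{(k)}^2.$$

Apply Cauchy–Schwarz over the same pairs, after inserting the factors $\sqrt{c_k(y)/c_k(x)}$ and $\sqrt{c_k(x)/c_k(y)}$. Since $h_k(x,y)^2=H_k(x,y)\le1$, we get

$$a_kh_k(|v_k|,U_k)\le\sqrt{G_kQ_k},\qquad a_kh_k(U_k,U_k)\le Q_k.$$

Now expand $v=v_k+Z_k$, and use (4) together with $2\sqrt{G_kQ_k/10}\le\frac13G_k+\frac3{10}Q_k$. The result is

$$a_kH_k(v,v)\ge\tfrac23G_k-D_k-\tfrac{13}{30}\|U_k\|_{(k)}^2. \tag{7}$$

*Step 3.* By (3), $\|W_j\|_{(k)}\le(10/9)^{(k-j)/2}\|W_j\|_{(j)}$. Hence $\|U_k\|_{(k)}\le\sum_{j<k}3^{j-k}\|W_j\|_{(j)}$. As $\sum_{i\ge1}3^{-i}=1/2$, Young's convolution inequality and (5) give

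$$\sum_{k=1}^K\|U_k\|_{(k)}^2\le\frac14\sum_{j=1}^K\|W_j\|_{(j)}^2\le\frac16\sum_{j=1}^KD_j.$$

Add (6) to the inequalities (7). The terms $G_k$ cancel, and

$$\sum_{k=0}^Ka_kH_k(v,v)\ge\left(\frac5{27}-\frac{13}{180}\right)\sum_{k=1}^KD_k\ge0.\qquad\square$$

The next two lemmas show that the weights decay, so that the coefficients can be taken large.

**Lemma 4.** *For any positive sequence, any $k\ge1$ and any $T\subset S$ of diameter at most $t_k/4$,*

$$c_{k+1}(T)\le\frac{c_k(T)}{1+a_kc_k(T)/6}. \tag{8}$$

*Moreover,*

$$\frac1{c_k(S)}\ge\frac16\sum_{j=0}^{k-1}\frac{a_j}{N(S,t_j/4)}. \tag{9}$$

**Proof.** On $T\times T$ we have $H_k\ge9/16>1/2$. Thus $s_k\ge a_kc_k(T)/2$ on $T$, and (8) follows from (2).

Partition $S$ into $N=N(S,t_k/4)$ sets of diameter at most $t_k/4$. The right side of (8) is concave in $c_k(T)$, so Jensen's inequality gives

$$\frac1{c_{k+1}(S)}\ge\frac1{c_k(S)}+\frac{a_k}{6N}.$$

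Since $1/c_1(S)=a_0/n$ and $N(S,t_0/4)=n$, inequality (9) follows by induction. □

**Lemma 5.** *A greedy sequence satisfies, for every $k\ge1$,*

$$\Bigg(\sum_{j=0}^{k-1}\frac{a_j}{N(S,t_j/4)}\Bigg)\Bigg(\sum_{j\ge k}\frac1{a_j}\Bigg)\le450. \tag{10}$$

**Proof.** The ball $B_j$ has diameter at most $2t_j\le t_{j+1}/4$. Its weight $u=c_{j+1}(B_j)$ lies between $0.9M_j$ and $M_{j+1}$. Apply (8) to $B_j$ at step $j+1$. Since no weight increases,

$$c_{j+1}(S)-c_{j+2}(S)\ge\frac{u^2}{18M_{j+1}+u}\ge\frac{M_j^2}{24M_{j+1}}\ge\frac{2M_j-M_{j+1}}{24}.$$

Summing over $k\le j\le J$ gives

$$\sum_{j=k}^JM_j\le24c_{k+1}(S)+M_{J+1}\le25c_k(S).$$

Hence $\sum_{j\ge k}1/a_j\le75c_k(S)$, and (9) completes the proof. □

The product in (10) has the form of Muckenhoupt's (1972) condition for weighted Hardy inequalities. Its bound does not depend on $n$, and this allows the passage to infinite sets.

## 5. Monotonic embedding in Hilbert space

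For a summable sequence $b=(b_j)_{j\ge0}$ of nonnegative numbers, define the continuous function

$$\varphi_b(r)=\sum_{j\ge0}b_j\,(1-10^jr)_+^2.$$

**Theorem 2.**

(i) *Every metric space $(S,d)$ with $\kappa(S)<1/40000$ has a concave Hilbertian transform $g$. For each $0<p<1$, the transform $g^p$ is also Hilbertian, and under the corresponding embedding any $n+1$ distinct points span an affine space of dimension exactly $n$.*

(ii) *There is a compact metric space $(X,d)$ with $\kappa(X)<9$ such that, for every strictly increasing $g$, the space $(X,g\circ d)$ is not isometric to a subset of Hilbert space.*

**Proof.** Part (ii) follows from Lemma 2. For (i), assume that $S$ has at least two points, and rescale so that its diameter is at most $1/2$. Put $V_j=N(S,10^{-j}/4)$, a nondecreasing sequence. Choose $\theta$ with $40000\,\kappa(S)<\theta<1$. Since $7200\ln^210<40000$, there is an $l_0$ such that

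$$V_j\le\theta j^2/7200\qquad\text{for }j\ge2^{l_0}. \tag{11}$$

*Step 1.* Let $E\subset S$ be finite, with at least two points. Choose $J\ge1$ so that $t_0=10^{-J}$ does not exceed the least nonzero distance in $E$, and take a greedy sequence for $E$. Put $b_j=a_{J-j}/a_J$ for $0\le j\le J$, and $b_j=0$ for $j>J$.

Then $b_0=1$, and $\varphi_b\circ d$ is positive semidefinite on $E$ by Lemma 3. Since $N(E,r)\le N(S,r)$, Lemma 5 with $k=J-i$ gives

$$\Bigg(\sum_{j>i}\frac{b_j}{V_j}\Bigg)\Bigg(\sum_{j=0}^i\frac1{b_j}\Bigg)\le450\qquad(0\le i<J). \tag{12}$$

*Step 2.* Taking $i=0$ shows that $b_j\le450V_j$ for all $j\ge1$. For $l\ge0$, let

$$\beta_l(b)=\sum_{2^l\le j<2^{l+1}}b_j.$$

Suppose that $l\ge l_0$ and $\beta_{l+1}(b)>0$. Then $i=2^{l+1}-1$ is less than $J$. For this $i$, the first factor in (12) is at least $\beta_{l+1}(b)/V_{2^{l+2}}$. The second is at least $4^l/\beta_l(b)$, by Cauchy–Schwarz. Hence (11) gives

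$$\beta_{l+1}(b)\le450\cdot4^{-l}\,V_{2^{l+2}}\,\beta_l(b)\le\theta\beta_l(b).$$

The inequality $\beta_{l+1}(b)\le\theta\beta_l(b)$ is trivial if $\beta_{l+1}(b)=0$. Thus $\beta_l(b)\le C\theta^l$ for all $l\ge0$, with a constant $C$ independent of $E$.

*Step 3.* The nonnegative sequences with $b_0=1$ and $\beta_l(b)\le C\theta^l$ for all $l$ form a compact subset $\mathcal C$ of $\ell^1$. Let $\mathcal C_E$ consist of those $b\in\mathcal C$ for which $\varphi_b\circ d$ is positive semidefinite on $E$. Each $\mathcal C_E$ is closed, and it is nonempty by Steps 1 and 2. Also $\mathcal C_{E\cup E'}\subset\mathcal C_E\cap\mathcal C_{E'}$. By compactness, some $b$ belongs to every $\mathcal C_E$.

Put $F(r)=\varphi_b(0)-\varphi_b(r)$ on $[0,1/2]$. This function is continuous and concave, and it is strictly increasing because $b_0=1$. Its slope at $1/2$ is $1$, and we extend it linearly with that slope. Then $g=\sqrt F$ is a concave transform. If $v$ is finitely supported and has sum zero, then

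$$(F\circ d)(v,v)=-(\varphi_b\circ d)(v,v)\le0.$$

Both assertions of (i) now follow from Theorem 1. □

**Corollary 1.** *Every metric space with $N(S,r)=o(\ln^2(1/r))$ is monotonically embeddable. For $s>0$, the condition $N(S,r)=O(\ln^s(1/r))$ guarantees monotonic embeddability if and only if $s<2$.* □

**Example 1.** Let $\sigma>1/2$. Corollary 1 applies to any sequence $(x_i)$, in any metric space, with $d(x_i,x_\infty)\le\exp(-i^\sigma)$ for some point $x_\infty$. It also applies to any metric on the uncountable set $\{0,1\}^{\mathbb N}$ in which sequences sharing their first $j$ digits are within distance $\exp(-2^{\sigma j})$. In both cases $N(S,r)=O(\ln^{1/\sigma}(1/r))$.

**Example 2.** The stack of the spaces $\Gamma(m,2^{-k})$, where $k=2^m$ and $m\ge2$, has $N(S,2^{-R})=O(\ln^2R)$. It is therefore monotonically embeddable. By (1), however, each of its Hilbertian transforms has $\liminf_{t\to0}g(2t)/g(t)=1$. This excludes all the power and Weibull functions used by Courrieu (2002).

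The transform in Theorem 2 depends on the space. When items arrive one at a time, it is useful to fix the transform beforehand. The threshold then drops by one logarithm.

**Theorem 3.**

(i) *For each $q>0$, a single transform is Hilbertian for all metric spaces of diameter at most $1$ that satisfy $N(S,10^{-j}/4)\le(j+q)/36$ for all integers $j\ge0$. On $[0,1]$ one may take $g^2=\varphi_b(0)-\varphi_b$, where*

$$b_j=\frac1{(j+q+1)(j+q+2)}.$$

(ii) *No transform is Hilbertian for all metric spaces of diameter at most $1$ that satisfy $N(S,2^{-R})\le8R$ for all integers $R\ge1$.*

**Proof.** Part (ii) follows from Lemma 2. For (i), choose $E$, $J$ and $t_0$ as in Step 1 above. Put $a_0=\sum_{j\ge J}b_j$, and $a_k=b_{J-k}$ for $1\le k\le J$. On $E$ we then have $\varphi_b\circ d=\sum_{k=0}^Ja_kH_k$.

Note that $N(E,t_0/4)\le(j+q)/36$ for all $j\ge J$. Hence (9) and a telescoping sum give

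$$\frac1{c_k(E)}\ge\sum_{j>J-k}\frac6{(j+q)(j+q+1)(j+q+2)}=3b_{J-k}=3a_k.$$

Since $M_k\le c_k(E)$, the sequence is admissible, and Lemma 3 and Theorem 1 apply. The function $g$ is continuous and strictly increasing on $[0,1]$, so it extends to a transform. □

## 6. Local exponents for finite data sets

A single crowded scale forces a power transform to be flat at all scales. The greedy sequence avoids this loss.

**Theorem 4.** *Every metric space with $n\ge2$ points has a concave Hilbertian transform $g$, continuously differentiable on $(0,\infty)$, such that $p_g\ge1/(121n)$ everywhere and*

$$\int_{\{r>0:\ p_g(r)<1/750\}}\frac1{p_g(r)}\,\frac{dr}r\le20000\,n. \tag{13}$$

**Proof.** *Step 1.* Take the greedy sequence with $a_0=1$, and define

$$\psi(u)=1-(1-u)_+^2,\qquad F(r)=\sum_{k\ge0}a_k\psi(r/t_k),\qquad g=\sqrt F.$$

By (3), $M_{k+1}\ge0.9M_k$, so $a_{k+1}\le\frac{10}9a_k$ for $k\ge1$. As $0\le\psi'\le2$, the series and its derivative converge locally uniformly. Thus $g$ is a concave transform, continuously differentiable on $(0,\infty)$. If $v$ has sum zero, Lemma 3 gives

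$$(F\circ d)(v,v)=-\lim_{K\to\infty}\sum_{k=0}^Ka_kH_k(v,v)\le0.$$

Hence $g$ is Hilbertian.

*Step 2.* Put $A_k=\sum_{j=0}^ka_j$, and $m_k=A_{k-1}M_k$ for $k\ge1$. Direct calculation shows that

$$u\psi'(u)\ge\tfrac16\psi(u)\quad\text{on }\big[0,\tfrac{10}{11}\big],\qquad u\psi'(u)\ge\tfrac{20}{121}\quad\text{on }\big[\tfrac1{11},\tfrac{10}{11}\big].$$

The first inequality gives $p_g(r)\ge1/12$ for $r\le10t_0/11$. The remaining values of $r$ are covered by the intervals $I_k=(t_k/11,\,10t_k/11]$, $k\ge1$.

Let $r\in I_k$. The terms with index at most $k$ contribute at most $A_k$ to $F(r)$, and at least $20a_k/121$ to $rF'(r)$. For each later term, the contribution to $rF'(r)$ is at least $1/6$ of the contribution to $F(r)$, and $1/6>20/121$. Therefore

$$\frac1{p_g(r)}\le12.1\,\frac{A_k}{a_k}=12.1\,(1+3m_k)\qquad(r\in I_k). \tag{14}$$

Since $s_k\ge a_kc_k$, recursion (2) gives $1/c_{k+1}\ge1/c_k+a_k/3$ at each point. Thus $c_k\le3/A_{k-1}$ and $m_k\le3n$. By (14), $p_g\ge1/(121n)$.

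*Step 3.* We bound the large values of $m_k$ by a potential argument. Let $\mathcal P_1$ be the partition of $S$ into singletons. Obtain $\mathcal P_{k+1}$ from $\mathcal P_k$ by uniting all cells that meet $B_k$. Cells of $\mathcal P_k$ have diameter at most $t_k/4$, by induction, because $2t_k+2(t_k/4)=t_{k+1}/4$.

Put $\nu_k=A_{k-1}c_k$. For $T\in\mathcal P_k$, the number $u=\nu_k(T)$ is at most $m_k$. From (8) and $A_k/A_{k-1}=1+1/(3m_k)$, we get

$$\nu_{k+1}(T)-6\le\frac{u\,(1+1/(3m_k))}{1+u/(18m_k)}-6=\frac{u-6}{1+u/(18m_k)}.$$

Consequently,

$$(\nu_{k+1}(T)-6)_+\le(u-6)_+-\frac{u\,(u-6)_+}{19m_k}.$$

The potential $\sum_{T\in\mathcal P_k}(\nu_k(T)-6)_+$ is nonnegative and vanishes for $k=1$. Uniting $j$ cells raises it by at most $6(j-1)$, so all the unions together raise it by at most $6(n-1)$. It follows that

$$\sum_{k\ge1}\ \sum_{T\in\mathcal P_k}\frac{\nu_k(T)\,(\nu_k(T)-6)_+}{m_k}\le114\,n. \tag{15}$$

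*Step 4.* Fix $K$, and let $\Lambda=\{1\le k\le K:m_k>20\}$. For $k\in\Lambda$, the cell $T\in\mathcal P_{k+1}$ containing $B_k$ has $\nu_{k+1}(T)\ge0.9m_k$, and hence $\nu_{k+1}(T)-6\ge0.6m_k$. Its term in (15) is at least $m_k^2/(2m_{k+1})$. Thus

$$\sum_{k\in\Lambda}(2m_k-m_{k+1})\le\sum_{k\in\Lambda}\frac{m_k^2}{m_{k+1}}\le228\,n.$$

A maximal run $i,\dots,j$ of consecutive elements of $\Lambda$ contributes $\sum_{k=i}^jm_k+m_i-m_{j+1}$ to the left side. If $j<K$, then $m_{j+1}\le20<m_i$. If $j=K$, we use $m_{j+1}\le3n$. Letting $K\to\infty$, we obtain

$$\sum_{k:\,m_k>20}m_k\le231\,n.$$

By (14), on $I_k$ we have $1/p_g<750$ if $m_k\le20$, and $1/p_g\le37m_k$ otherwise. The integral in (13) is therefore at most $37\cdot231\,n\ln10<20000\,n$. □

**Corollary 2.** *For $0<\eta\le1/750$, the transform of Theorem 4 has local exponent at least $\eta$ outside a set of $dr/r$-measure at most $20000\,\eta n$. If $d_{\min}$ and $d_{\max}$ are the extreme nonzero distances and $L=\ln(d_{\max}/d_{\min})$, then*

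$$\ln\frac{g(d_{\max})}{g(d_{\min})}\ge\frac{L^2}{750L+20000\,n}. \tag{16}$$

**Proof.** The first assertion is immediate from (13). For the second, Cauchy–Schwarz on $[d_{\min},d_{\max}]$ gives

$$L^2\le\int p_g\,\frac{dr}r\cdot\int\frac1{p_g}\,\frac{dr}r.$$

The first integral is the left side of (16), and the second is at most $750L+20000\,n$. □

These estimates have the best possible order. Let $\ell\ge1$, $n\ge4\ell$ and $m=\lfloor n/(2\ell)\rfloor$, and stack the spaces $\Gamma(m,2^{-k})$ for $1\le k\le\ell$. The stack has at most $n$ points, and $L=\ell\ln2$. By (1), every Hilbertian transform for it satisfies

$$\ln\frac{g(d_{\max})}{g(d_{\min})}\le\frac\ell m\le\frac{4\ell^2}n<\frac{9L^2}n.$$

This matches (16) when $L=O(n)$. For larger $L$, the bound (16) has order $L$, and no concave transform retains more than $L$. On the same stack, Cauchy–Schwarz shows that the integral in (13) is at least $n/9-750L$ for every continuously differentiable Hilbertian transform.

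For comparison, add one remote point to $\Gamma(m,1)$, so that $n=2m+1$ and $L$ is as large as desired. By (1), a Hilbertian power transform retains a logarithmic range of at most $L/m$. Thus (16) improves the worst-case guarantee of power transforms by a factor of order $\min(L,n)$. The gain comes from (13): our pointwise constant $1/121$ is smaller than the constant $0.72$ of Deza and Maehara.

## 7. Monotonic embedding algorithm

Lemma 3 holds for every $K$, so the series in Theorem 4 can be truncated with no loss of exactness.

```
TRANSFORM(S, d)
  k := 0;  t[0] := dmin;  a[0] := 1;  c(x) := 1 for all x
  repeat
    k := k + 1;  t[k] := 10 t[k-1]
    a[k] := 1 / (3 max_x c(B(x, t[k])))
    for all x:  s(x) := a[k] sum_y (1 - d(x,y)/t[k])_+^2 c(y)
    for all x:  c(x) := c(x) / (1 + s(x)/3)
  until t[k] >= 1.1 dmax
  return g(r) = sqrt( sum_{j=0..k} a[j] psi(r/t[j]) ),  0 <= r <= dmax
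```

The procedure takes $O(n^2(1+L))$ arithmetic operations. Its output is strictly increasing on $[0,d_{\max}]$. The proof of (14) applies unchanged on that interval, so (16) still holds. Coordinates are then obtained from the Cholesky procedure of Courrieu (2002), with no search for an embedding parameter.

## 8. Conclusion

The finiteness hypothesis in the monotonic embedding theorem can be replaced by a bound on covering numbers. The critical growth has order $\ln^2(1/r)$ when the transform may depend on the data, and order $\ln(1/r)$ when it may not. For finite data, the same recursion retains a logarithmic range of distances of the best possible order. We have not determined the exact constants. In particular, the infimum of $\kappa(S)$ over spaces with no monotonic embedding lies between $1/40000$ and $4/\ln^22$, and its value remains open.

## References

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, *111*, 429–448.

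Blumenthal, L. M. (1936). New theorems and methods in determinant theory. *Duke Mathematical Journal*, *2*, 396–404.

Courrieu, P. (2002). Straight monotonic embedding of data sets in Euclidean spaces. *Neural Networks*, *15*, 1185–1196.

Deza, M., & Maehara, H. (1990). Metric transforms and Euclidean embeddings. *Transactions of the American Mathematical Society*, *317*, 661–671.

Faver, T., Kochalski, K., Murugan, M. K., Verheggen, H., Wesson, E., & Weston, A. (2014). Roundness properties of ultrametric spaces. *Glasgow Mathematical Journal*, *56*, 519–535.

Le Donne, E., Rajala, T., & Walsberg, E. (2018). Isometric embeddings of snowflakes into finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, *146*, 685–693.

Li, H., & Weston, A. (2010). Strict $p$-negative type of a metric space. *Positivity*, *14*, 529–545.

Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Mathematica*, *44*, 31–38.

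Sánchez, S. (2012). On the supremal $p$-negative type of finite metric spaces. *Journal of Mathematical Analysis and Applications*, *389*, 98–107.

Schoenberg, I. J. (1937). On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Annals of Mathematics*, *38*, 787–793.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, *44*, 522–536.
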